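# Three Levels of Regret for Finite-Memory Prediction with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gravin, Peres and Sivan used looping adversaries to show that the regret bound $\sqrt{(T\ln k)/2}$ of the Multiplicative Weights Algorithm is tight. We determine how far such a lower bound extends when the only restriction on the algorithm is its memory. For every fixed number $k$ of experts, the optimal regret of a deterministic machine with $S$ states is, to leading order, a staircase in $S$. It has three levels, which begin at $T^{(k-1)/2}$, $T^{k/2}$ and $T^{(k+1)/2}$ states, and we characterize each level exactly. For two experts the levels are $0.5\sqrt T$, a value between $0.486\sqrt T$ and $0.499\sqrt T$, and Cover's $\sqrt{T/2\pi}\approx0.399\sqrt T$. For every $k$, approaching the minimax regret requires $\Omega(T^{(k+1)/2})$ states. Below this threshold every algorithm has regret at least $\sqrt{T(\ln k-O(1))/2}$, and above it that bound is false.

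## 1 Introduction

In this paper we ask how much memory is needed to improve on the classic algorithm for prediction with expert advice. The game has $k\ge2$ experts and $T$ rounds. In round $t$ the player chooses a distribution $p_t$ in the simplex $\Delta\subset\mathbb R^k$, and then sees a gain vector $g_t\in\{0,1\}^k$. The player's regret is
$$\max_i\sum_{t=1}^T\,(g_{t,i}-p_t\cdot g_t).$$
Throughout, $k$ is fixed and $T\to\infty$.

**Main contribution.** We prove lower bounds, tight in the leading constant, that assume nothing about an algorithm except its number of states. They apply even when there are far more states than rounds, so that the adversary cannot count on driving the algorithm around a loop.

**Multiplicative Weights Algorithm.** MWA [13, 22] weights each expert by $e^{\eta G}$, where $G$ is its cumulative gain. With a tuned $\eta$ its regret is at most $\sqrt{(T\ln k)/2}$ [4]. Gravin, Peres and Sivan [10] matched this bound for even $k$ and all constant or decreasing learning rates, and came within a factor $\sqrt{1-1/k^2}$ for odd $k$. Their adversary spends almost the whole game in a loop of length two, and then lets one expert run away.

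**Families of algorithms.** A *machine* has a set of states and a start state $s_0$. In state $s$ it plays $p(s)\in\Delta$, and on seeing $g$ it moves to a state $sg$. Its choice of expert is thus random, but its memory update is deterministic. The machine may be designed for the given $T$, and computation is free. It has no external clock, so any knowledge of the time must be held in its state.

**Minimax regret, and notation.** Let $R_{T,k}(S)$ be the least worst-case regret of a machine with at most $S$ states. We write $a\ll b$ for $a=o(b)$, and $\mathbf 1$ for the all-ones vector.

We will express $R_{T,k}(S)$ through games with a random horizon. A *scenario* consists of a filtration $(\mathcal F_n)$, adapted gain vectors $g_n$, an integrable stopping time $\tau$, and a hidden random expert $I$. The gains must be *balanced*, meaning that $\mathbf E[g_{n+1}\mid\mathcal F_n]=\mu_n\mathbf 1$ for some scalar $\mu_n$. The *payoff* of the scenario is
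$$\mathbf E\sum_{0\le n<\tau}(g_{n+1,I}-\mu_n).$$
This is the expected regret against $I$ of every algorithm. For $j=1,2,3$, let $v_j(T)$ be the supremum of the payoff over scenarios that satisfy the following condition whenever $n<\tau$:

- **Type 1:** $\mathbf E[\tau-n\mid\mathcal F_n]\le T$.
- **Type 2:** $\mathbf E[\tau-n\mid\mathcal F_n,I]\le T$.
- **Type 3:** $\tau\le T$.

Clearly $v_1\ge v_2\ge v_3$. Finally, let $\Theta_k$ be the least value of $\sup\psi-\inf\psi$ over functions $\psi$ on $\Delta$ that are 1-strongly convex in the $\ell_1$ norm. The negative entropy gives $\Theta_k\le\ln k$. It is known that $\Theta_2=1/2$ and $\Theta_3=8/9$; this is Theorem 1.2 of [19] in conjugate form.

**What is known, and what to expect?** A truncated MWA remembers $k-1$ gaps of size $O(\sqrt T)$, which takes $O(T^{(k-1)/2})$ states. The known minimax algorithms also use the time, which multiplies this count by $T$. Their predictions change slowly with time, so one might expect a coarse clock to recover most of their advantage. We show that it does not.

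### 1.1 Main Results

**Theorem 1.** *Fix $k\ge2$ and let $S=S(T)$. If $S\ll T^{(k-1)/2}$, then $R_{T,k}(S)\gg\sqrt T$. In the following three ranges,*
$$
R_{T,k}(S)=o(\sqrt T)+\begin{cases}
v_1(T)&\text{if } T^{(k-1)/2}\ll S\ll T^{k/2},\\
v_2(T)&\text{if } T^{k/2}\ll S\ll T^{(k+1)/2},\\
v_3(T)&\text{if } T^{(k+1)/2}\ll S.
\end{cases}
$$
*The minimax regret over all algorithms is also $v_3(T)+o(\sqrt T)$.*

**Theorem 2.** *For fixed $k$ and all large $T$:*

1. *$v_1(T)=(1+o(1))\sqrt{T\Theta_k/2}$.*
2. *If $k=2$, then $0.486\sqrt T\le v_2(T)\le0.499\sqrt T$.*
3. *If $\ln k>6$, then for an absolute constant $C$,*
$$v_2(T)\ge\sqrt{\tfrac T2(\ln k-6)},\qquad v_3(T)\le\sqrt{\tfrac T2\left(\ln k-\tfrac12\ln\ln k+C\right)}.$$
4. *For every $k\ge2$ there is $c_k>0$ with $v_2(T)\ge v_3(T)+c_k\sqrt T$.*

By part 3, the lower bound of [10] holds for every machine with $o(T^{(k+1)/2})$ states, up to an additive constant in $\ln k$, and this range cannot be extended. By part 4, the same threshold governs minimax optimality for every $k$.

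For two experts, MWA has regret $0.589\sqrt T$, and the optimal machines behave as follows.

| Number of states | Optimal regret divided by $\sqrt T$ |
|---|---|
| $S\ll\sqrt T$ | tends to $\infty$ |
| $\sqrt T\ll S\ll T$ | tends to $1/2$ |
| $T\ll S\ll T^{3/2}$ | between $0.486$ and $0.499$ |
| $T^{3/2}\ll S$ | tends to $1/\sqrt{2\pi}$, the value in [5] |

### 1.2 Adversarial primitives

Our adversary follows a scenario and maintains a target $q\in\Delta$ close to the posterior distribution of $I$. It mixes in two primitives.

**The "chasing" primitive** advances exactly the experts with $q_i>p_i$. This inflicts regret $\frac12\|q-p\|_1$ against the mixture $q$. Chasing in a small fraction of the rounds forces a good machine to play within $O(T^{-1/2})$ of the target most of the time.

**The "jittering" primitive** occasionally moves the target by a random step of order $T^{-1/2}$. The machine then cannot keep the target inside a small favorable region.

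**Combining the primitives.** Order the states in any way, and call a time a *record* if the current state is higher than all earlier ones. A clock sets a record in every round. We show that a good machine with $o(T^{(k+1)/2})$ states sets only $o(T)$ records, whatever the order. This fact takes the place of the loop in [10].

### 1.3 Motivation and discussion

The three levels have a simple interpretation.

1. A machine that cannot tell the time must allow for regret leaking at some rate $\lambda$ per round, and must keep $\lambda T$ in reserve. This is the term $\eta T/8$ in the analysis of MWA.
2. A counter with period of order $\sqrt T$ cannot tell the time either. It does let the machine charge different fractional rates to different experts, and raise the rate of an expert that has fallen behind.
3. With a full clock, the reserve can be released as time passes.

We leave three questions open. We have no closed form for $v_2$. We separate $v_1$ from $v_2$ only for $k=2$. Our lower bounds do not cover randomized memory updates, which allow approximate counting with few states.

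**Related Work.** *Classic works:* Cover [5] solved the two-expert game. Prediction of individual sequences by finite-state machines was studied by Meron and Feder [15] and by Dar and Feder [6]; see the survey [2]. This is the closest earlier work on memory. It sends the horizon to infinity for a fixed machine, so the worst input circles around a cycle of states. The first sentence of Theorem 1 is a routine covering bound in that spirit.

We borrow several tools. Our bound on records is a discrete form of Krylov's parabolic version of the Alexandrov maximum principle [12]. Posterior martingales and their duals come from repeated games with incomplete information [7, 16]. The construction of strongly convex functions from martingales is due to Pisier [18]; see also [20]. Balanced adversaries appear in [9].

*Recent works:* Drenska and Kohn [8] identified the scaling limit of the minimax regret, and [1, 3] treat three and five experts. Efficient algorithms that improve on MWA for two experts appear in [11, 23]. Random horizons are studied in [9, 14]. Samakhoana and Grimmer [19] study $\Theta_k$ as the problem of smoothing the maximum. The space bounds of [17, 21] concern many experts and the order of the regret. To our knowledge, the dependence of the leading constant on memory has not been determined before.

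## 2 Random horizon

Given a scenario, let $Q_n\in\Delta$ be the law of $I$ given $\mathcal F_n$. By balance, the payoff is $\mathbf E\sum_{n<\tau}\pi_n$, where
$$\pi_n=\mathbf E[(Q_{n+1}-Q_n)\cdot g_{n+1}\mid\mathcal F_n],\qquad |\pi_n|\le\tfrac12\mathbf E\big[\|Q_{n+1}-Q_n\|_1\mid\mathcal F_n\big].$$
The squared Euclidean increments of the martingale $Q$ have expected sum at most 1. By Cauchy–Schwarz, for stopping times $\sigma\le\sigma'\le\tau$,
$$\mathbf E\Big[\sum_{\sigma\le n<\sigma'}|\pi_n|\ \Big|\ \mathcal F_\sigma\Big]\le\tfrac12\sqrt{k\,\mathbf E[\sigma'-\sigma\mid\mathcal F_\sigma]}.\tag{1}$$
In particular $v_j(T)\le\frac12\sqrt{kT}$. The type 2 condition is equivalent to the coordinatewise inequality
$$\mathbf E\Big[\sum_{n\le m<\tau}Q_m\ \Big|\ \mathcal F_n\Big]\le TQ_n.\tag{2}$$

**Lemma 1.** *Let $q_n$ be a martingale in $\Delta$ that satisfies (2). Let $L_n\in\mathbb R_+^k$ be bounded, adapted and nondecreasing, and let $\sigma\le\tau$ be a stopping time. Then*
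$$\mathbf E\sum_{n<\sigma}q_n\cdot L_n\le T\,\mathbf E[q_\sigma\cdot L_\sigma].$$
*If each $L_n$ is a multiple of $\mathbf 1$, the type 1 condition suffices in place of (2).*

*Proof:* Write $L_n=\sum_{l\le n}D_l$ with $D_l\ge0$ adapted. Under either hypothesis, $D_l$ contributes at most $T\,\mathbf E[q_l\cdot D_l;\,l<\sigma]=T\,\mathbf E[q_\sigma\cdot D_l;\,l<\sigma]$ to the left side. Sum over $l$. ∎

**Scenarios from walks.** Consider a martingale in $\Delta$ with two kinds of steps. A *paid step of size $w$* moves by $\pm\delta$ with a fair sign, where $\|\delta\|_1=2w$. A *free step* is any martingale step.

Play one round for each paid step. On the sign $+$ advance the experts with $\delta_i>0$, and on the sign $-$ advance all the others. Free steps only reveal information. When the walk ends, draw $I$ from its final position. This is a scenario in which each paid step has $\pi_n=w$.

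### 2.1 Two experts

We begin with part 2 of Theorem 2.

**The lower bound.** Write the position of the walk as $(\frac12+u,\frac12-u)$, starting at $u=0$. Put
$$\omega(z)=\frac{6}{z(3-2z)^2},\qquad\text{so that}\qquad\int_z^{1/2}2y\,\omega(y)\,dy=\frac{1/2-z}{1/2-z/3}.$$
The function $\omega$ decreases on $(0,\frac12]$. Fix $J$ and let $z_l=l/(2J)$. In stage $l=1,\dots,J$, make paid steps of size $w_l$ until $|u|=z_l$. Here $w_l$ is the smallest number that is at least $(T\omega(z_l))^{-1/2}$ and divides $1/(2J)$.

For a walk with steps $\pm w$ from $u$, stopped at $\pm z$, the expected sum of the first coordinate is $(\frac12+\frac u3)(z^2-u^2)/w^2$. This is checked by taking second differences. Hence, from position $u$ in stage $l$, the first coordinate of the left side of (2) equals
$$\Big(\frac12+\frac u3\Big)\Big[\frac{z_l^2-u^2}{w_l^2}+\sum_{m>l}\frac{z_m^2-z_{m-1}^2}{w_m^2}\Big]\le T\Big(\frac12+\frac u3\Big)\frac{1/2-|u|}{1/2-|u|/3}\le T\Big(\frac12+u\Big).$$
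The second coordinate is symmetric, so the scenario has type 2. Its payoff is $\sum_l(z_l^2-z_{l-1}^2)/w_l$. Dividing by $\sqrt T$, and letting $T$ and then $J$ grow, gives
$$\int_0^{1/2}2z\sqrt{\omega(z)}\,dz=3\ln(2+\sqrt3)-2\sqrt3>0.486.$$

**The upper bound.** Take any type 2 scenario. Let $L_n=(\frac14,\frac14)$ until the first time that a coordinate of $Q_n$ is at most $\frac14$. At this time, the *switch*, raise that coordinate of $L_n$ by $\frac1{24}$. Let $x_n$ be $Q_{n,1}$ before the switch, and the probability of the raised expert from then on. Thus $\ell_n=Q_n\cdot L_n$ equals $\frac14$ before the switch and $\frac14+\frac{x_n}{24}$ from then on. Define
$$e(x)=\frac{x(12x^2-2-x^3)}{216},\qquad F_1(x)=\tfrac14+x(1-x)+e(x),$$
$$F_0(x)=\tfrac14+x(1-x)+e\big(\min\{x,1-x,\tfrac14\}\big).$$
Let $\Phi_n$ be $F_0(x_n)$ before the switch and $F_1(x_n)$ from then on. The two expressions agree at the switch.

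We have
$$F_1''(x)=-2\Big(1-\frac x6+\frac{x^2}{36}\Big)\le-\frac1{2(\frac14+\frac x{24})}.$$
Also $F_1(x)=\frac14+\frac x{24}$ at $x=0,1$, and $F_0\ge\frac14$ on $[\frac14,\frac34]$. So $\Phi_n\ge\ell_n$ always. Since $e'(\frac14)>0$, the two kinks of $F_0$ are concave, and near $[\frac14,\frac34]$ it lies below the quadratic with which it agrees on that interval.

Let $F$ be the function in use at time $n$. It follows that $F(x_n+\delta)-F(x_n)-F'(x_n)\delta$ is always at most $-\delta^2/2$, and is at most $-(1-o(1))\delta^2/(4\ell_n)$ as $\delta\to0$, uniformly. Add $|\delta|/\sqrt T$ and maximize over $\delta$ to get
$$\pi_n/\sqrt T+\mathbf E[\Phi_{n+1}-\Phi_n\mid\mathcal F_n]\le(\ell_n+o(1))/T.$$
Sum over $n<\tau$ and use Lemma 1. The payoff divided by $\sqrt T$ is at most
$$\max F_0+\mathbf E[\ell_\tau-\Phi_\tau]+o(1)\le\tfrac12+e(\tfrac14)+o(1)<0.499.\qquad∎$$

### 2.2 The first level for $k$ experts

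**Claim 1.** $v_1(T)\ge(1-o(1))\sqrt{T\Theta_k/2}$.

*Proof:* Let $V(q)$ be the supremum of $\frac12\mathbf E\sum_n\|Q_{n+1}-Q_n\|_1^2$ over finite martingales in $\Delta$ that start at $q$ and whose steps take at most two values given the past. The definition of strong convexity gives $V\le\Theta_k$. Concatenating martingales shows that $-V$ is itself 1-strongly convex. Hence $\sup V=\Theta_k$.

Fix such a martingale with value at least $\Theta_k-\varepsilon$, and put $w=\sqrt{\Theta_k/(2T)}$. Replace each step by paid steps of size $w$ along the same segment. Once the walk is within $\ell_1$ distance $2w$ of an endpoint, make a free step to the two endpoints.

Increments along a line are orthogonal, so the expected sum of squared lengths is unchanged. The free steps contribute $O(w)$ to it. Therefore $2w^2\mathbf E\tau\ge\Theta_k-\varepsilon-O(w)$. On the other hand, $2w^2\mathbf E[\tau-n\mid\mathcal F_n]\le\sup V=\Theta_k$, so the scenario has type 1. Its payoff is $w\mathbf E\tau$, which proves the claim. ∎

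The reverse inequality follows from Theorems 3 and 4 below, and completes part 1 of Theorem 2. Parts 3 and 4 are proved in Appendix A.

## 3 Finite memory

We now prove Theorem 1. Two of its lower bounds are immediate.

By a volume argument, some $q\in\Delta$ is at distance $\Omega(S^{-1/(k-1)})$ from every output of an $S$-state machine. Chasing this $q$ for $T$ rounds inflicts regret $\Omega(TS^{-1/(k-1)})$, which proves the first sentence of the theorem. Also, every algorithm has regret at least $v_3(T)$, since a type 3 scenario padded with zero gains is a legal random input.

### 3.1 Counting records

Let $\rho>0$, $0<\gamma\le1/(2k)$, and $\delta_l=\rho(e_l-e_k)$ for $l<k$. The jitter operator is
$$\mathcal Jh(q)=h(q)+\gamma\sum_{l<k}\big[h(q+\delta_l)+h(q-\delta_l)-2h(q)\big].$$
It is defined on $\Delta_\rho=\{q\in\Delta:q\ge\rho\mathbf 1\}$.

**Lemma 2.** *Let $q_n\in\Delta$ be adapted and let $\sigma$ be a stopping time. Suppose that for $n<\sigma$ we have $q_n\in\Delta_\rho$ and $\mathbf E[h(q_{n+1})\mid\mathcal F_n]\le\mathcal Jh(q_n)$ for every bounded concave $h$. Let $A_1,\dots,A_M\subseteq\Delta_\rho$ have $\ell_1$ diameter at most $\rho/2$. Suppose that some times $n<\sigma$ are marked, in an adapted way, with an index $j$ such that $q_n\in A_j$, and that successive indices strictly increase. Then the expected number of marks is at most*
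$$\frac8\gamma\big(M\rho^{1-k}\big)^{1/k}.$$

*Proof:* Define concave functions $h_1\ge\dots\ge h_{M+1}=0$ by backward induction. If $h_{j+1}-\mathcal Jh_{j+1}\ge1$ throughout $A_j$, put $h_j=h_{j+1}$. Otherwise let $h_j$ be the infimum of the linear functions that dominate $h_{j+1}+1_{A_j}$ on $\Delta$. In both cases $h_j\ge1+\mathcal Jh_{j+1}$ on $A_j$.

Let $j_n$ be the last index marked before time $n$, or 0 if there is none. The number of marks before $n$, plus $h_{j_n+1}(q_n)$, is a supermartingale up to time $\sigma$. So the expected number of marks is at most $H=\sup h_1$.

Let $Z_j=\{z\in\mathbb R^k:q\cdot z\ge h_j(q)\text{ for all }q\in\Delta\}$. The cube $[0,H)^k$ lies in $Z_{M+1}\setminus Z_1$. It is therefore enough to show that each $Z_{j+1}\setminus Z_j$ has volume at most $(8/\gamma)^k\rho^{1-k}$.

If this set is nonempty, there is $q^*\in A_j$ with $h_{j+1}(q^*)-\mathcal Jh_{j+1}(q^*)<1$. Let $\ell\ge h_{j+1}$ be a linear function with equality at $q^*$. Then $\ell-h_{j+1}<1/\gamma$ at all the points $q^*\pm\delta_l$.

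Take $z\in Z_{j+1}\setminus Z_j$ and put $m(q)=q\cdot z-\ell(q)+1/\gamma$. This affine function is nonnegative at $q^*\pm\delta_l$, so
$$|m(q^*+\delta_l)-m(q^*)|\le m(q^*)\quad\text{for all }l<k.$$
Since $z\notin Z_j$, some $q'\in A_j$ has $m(q')<1+1/\gamma$. We can write $q'-q^*=\sum_lt_l\delta_l$ with $\sum_l|t_l|\le\frac12$. Hence $m(q')\ge m(q^*)/2$, and $0\le m(q^*)\le4/\gamma$.

So $q^*\cdot z$ lies in a fixed interval of length $4/\gamma$, and each $z_l-z_k$ lies in a fixed interval of length $8/(\gamma\rho)$. These $k$ linear forms have determinant $\pm1$, which gives the volume bound. ∎

### 3.2 Lower bounds

**Theorem 3.** *For $j\in\{1,2\}$, if $S\ll T^{(k-1+j)/2}$, then $R_{T,k}(S)\ge v_j(T)-o(\sqrt T)$.*

*Proof:* Consider a machine with $S$ states and regret $R$. By (1) we may assume $R\le\sqrt{kT}$. Fix $\varepsilon\in(0,\frac1{10})$. The letter $C$ denotes constants that depend only on $k$ and $\varepsilon$. We will choose a large $B$, then a large $D$, then a small $\gamma$, and finally let $T\to\infty$. Put
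$$\kappa=\frac{2B^2}{\varepsilon\sqrt T},\qquad\rho=\frac{4D}{\sqrt T},\qquad t_0=\lfloor\varepsilon T\rfloor,\qquad t_1=T-t_0.$$

**Leak rates of the machine.** Let $r_i(s,g)=g_i-p(s)\cdot g$. Let $u_i(s,t)\ge0$ be the largest regret against expert $i$ that can be inflicted from state $s$ in at most $t$ rounds. It is nondecreasing in $t$, and
$$u_i(s_0,T)\le R,\qquad r_i(s,g)+u_i(sg,t-1)\le u_i(s,t).$$
Define
$$a_i(s)=\min_{0\le t\le t_0}\{u_i(s,t)+\kappa(t_0-t)\},\qquad b_i(s)=\min_{0\le t\le T}\{u_i(s,t)+\kappa(T-t)\},$$
$$c_i(s)=\frac1{t_1-t_0}\sum_{t_0\le t<t_1}u_i(s,t),\qquad\lambda_i(s)=\frac{u_i(s,t_1)-u_i(s,t_0)}{t_1-t_0}.$$
Informally, $a_i$ is the regret available quickly, $b_i$ is the regret available in $T$ rounds, and $\lambda_i$ is the leak rate. Telescoping gives
$$r_i(s,g)+c_i(sg)\le c_i(s)+\lambda_i(s).\tag{3}$$

Call $s$ *regular* if $b_i(s)<\kappa t_0$ for all $i$. For such a state, the minimum defining $b_i$ is attained at some $t>t_1$. Thus $a_i(s)\le u_i(s,t_0)\le u_i(s,t_1)\le b_i(s)$, and the minimum defining $a_i$ is attained at some $t\ge1$. Lowering each minimizer by one gives the first of the following bounds, and the definition of $\lambda_i$ gives the second:
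$$r_i(s,g)+f_i(sg)\le f_i(s)+\kappa\quad\text{for }f\in\{a,b\},\tag{4}$$
$$0\le a_i(s)\le b_i(s)-(1-2\varepsilon)T\lambda_i(s).\tag{5}$$

**The adversary.** Take a scenario of type $j$ with payoff at least $v_j(T)-1$. Let $\xi_n$ be an independent walk from $\mathbf 1/k$ that makes each move $\pm\delta_l/\varepsilon$ with probability $\gamma$, and otherwise stays still. Freeze it once a coordinate drops below $2/(3k)$. The target is
$$q_n=(1-\varepsilon)Q_n+\varepsilon\xi_n.$$
It is a martingale whose coordinates are at least $\varepsilon/(2k)$ for large $T$. If $j=2$ it satisfies (2), because $\xi$ is independent of the scenario.

At step $n$, the adversary independently does one of three things.

1. With probability $1-4\varepsilon$, it feeds $g_{n+1}$ to the machine.
2. With probability $\varepsilon$, it chases $q_n$ for one round.
3. With probability $3\varepsilon$, it feeds nothing.

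The scenario and $\xi$ advance in all three cases, and we add the new randomness to the filtration. Let $\chi_n$ indicate that a round was fed. Let $s_n$ be the state and $x_n\in\mathbb R^k$ the vector of regrets after $n$ steps. The run may exceed $T$ rounds. This is harmless, because the machine's guarantee enters only through $u_i(s_0,T)\le R$.

By balance,
$$\mathbf E[q_{n+1}\cdot x_{n+1}-q_n\cdot x_n\mid\mathcal F_n]=(1-\varepsilon)(1-4\varepsilon)\pi_n+\tfrac\varepsilon2\|q_n-p(s_n)\|_1.\tag{6}$$

**Epochs and records.** Let $\Lambda_{n,i}$ be $\max_{m\le n}\lambda_i(s_m)$, rounded up to a multiple of $\varepsilon/\sqrt T$. An *epoch* is a maximal interval of times on which the vector $\Lambda_n$ is constant.

In each epoch, every expert $i$ has a reference expert $i^*$. If $j=2$, then $i^*=i$. If $j=1$, then $i^*$ is the first index of a smallest coordinate of $\Lambda_n$. Put $L_{n,i}=\Lambda_{n,i^*}$. Then $L_n\le\Lambda_n$, the process $L_n$ is nondecreasing, and for $j=1$ it is a multiple of $\mathbf 1$.

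For an epoch starting at $\nu$, an expert $i$, and $f\in\{a,b\}$, put
$$f^*_n=x_{n,i}+f_i(s_n),\qquad c^*_n=x_{n,i^*}+c_{i^*}(s_n),\qquad\theta_n=f^*_n-c^*_n.$$
Call $n$ a *record* for this triple if $n-1$ lies in the epoch and $\theta_n>\theta_m$ for all $\nu\le m<n$. Let $N_n$ count the times up to $n$ that are records for some triple.

Let $\sigma$ be the first time at which $n=\tau$, or $\xi_n$ is frozen, or one of the following holds:
$$n\ge BT,\qquad\|x_n\|_\infty>B\sqrt T,\qquad\|\Lambda_n\|_\infty>B/\sqrt T,\qquad\kappa N_n>\varepsilon\sqrt T.\tag{7}$$
Note that $\kappa N_\sigma\le2\varepsilon\sqrt T$ for large $T$.

**A bound along every path.** Let $n\le\sigma$, and suppose that $s_m$ is regular for all $m<n$. Within an epoch, consider $Y_m=c^*_m+\max_{\nu\le l\le m}\theta_l$. It dominates $f^*_m$ and equals it at $\nu$. If $m+1$ is not a record, then $Y_{m+1}-Y_m\le\chi_mL_{m,i}$ by (3). If it is a record, then $Y_{m+1}=f^*_{m+1}\le Y_m+\kappa$ by (4). Chaining over epochs gives, for every epoch start $\nu\le n$,
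$$x_{n,i}+f_i(s_n)\le x_{\nu,i}+f_i(s_\nu)+\sum_{\nu\le m<n}\chi_mL_{m,i}+\kappa(N_n-N_\nu).\tag{8}$$

With $f=b$ and $\nu=0$, this yields $b_i(s_n)\le(\sqrt k+B^2+B+1)\sqrt T$. That is less than $\kappa t_0$ when $B$ is large. By induction, $s_n$ is regular and (8) holds for all $n\le\sigma$.

Now let $\nu$ be the first time with $\Lambda_{\nu,i}=\Lambda_{\sigma,i}$. It starts an epoch, and $\lambda_i(s_\nu)>\Lambda_{\sigma,i}-\varepsilon/\sqrt T$. Apply (8) with $f=b$ on $[0,\nu]$, then (5) at $s_\nu$, then (8) with $f=a$ on $[\nu,\sigma]$. Since $a_i\ge0$, we obtain
$$x_{\sigma,i}+(1-2\varepsilon)T\Lambda_{\sigma,i}\le X_i:=R+3\varepsilon\sqrt T+\sum_{m<\sigma}\chi_mL_{m,i}.\tag{9}$$

**Averaging.** Since $q$ is a martingale and the $\chi_m$ are independent coins, Lemma 1 gives
$$\mathbf E\Big[q_\sigma\cdot\sum_{m<\sigma}\chi_mL_m\Big]=(1-3\varepsilon)\,\mathbf E\sum_{m<\sigma}q_m\cdot L_m\le(1-3\varepsilon)T\,\mathbf E[q_\sigma\cdot\Lambda_\sigma].\tag{10}$$
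Multiply (9) by $q_{\sigma,i}$, sum over $i$, and use (6) and (10):
$$(1-\varepsilon)(1-4\varepsilon)\,\mathbf E\sum_{n<\sigma}\pi_n+\frac\varepsilon2\,\mathbf E\sum_{n<\sigma}\|q_n-p(s_n)\|_1+\varepsilon T\,\mathbf E[q_\sigma\cdot\Lambda_\sigma]\le R+3\varepsilon\sqrt T.\tag{11}$$

**Early stopping is unlikely.** By (1), the first term of (11) is at least $-\sqrt{kT}$. Therefore
$$\mathbf E\sum_{n<\sigma}\|q_n-p(s_n)\|_1\le C\sqrt T,\qquad\mathbf E\|\Lambda_\sigma\|_\infty\le C/\sqrt T.$$
By (9), $|x_{\sigma,i}|\le2X_i-x_{\sigma,i}$. Averaging against $q_\sigma$ and using (6) and (10) gives $\mathbf E\|x_\sigma\|_\infty\le C\sqrt T$. Also $\mathbf E\sigma\le T$. So the probability that one of the first three conditions in (7) holds at $\sigma$ is at most $C/B$.

By Chebyshev's inequality, $\xi$ is frozen by time $\tau$ with probability at most $C\gamma D^2$.

It remains to count records. The expected number of times $n<\sigma$ with $\|q_n-p(s_n)\|_1>\rho/4$ is at most $CT/D$. For the other times, fix the ordinal number of the epoch, together with $i$, $i^*$ and $f$. At most $1+kB/\varepsilon$ epochs start before $\sigma$, so the number of choices is bounded independently of $T$.

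- If $j=2$, then $\theta_n$ is a function of the *label* $s_n$. There are $M=S$ labels.
- If $j=1$, then $\theta_n$ is a function of the label $(s_n,\,x_{n,i}-x_{n,i^*})$. The second entry is a difference of cumulative gains, hence an integer. So there are $M\le S(4B\sqrt T+1)$ labels.

In both cases $M\ll T^{(k+1)/2}$. This is the only place where the bound on $S$ is used.

Sort the labels by their value of $\theta$. To a label with state $s$, assign the set of points of $\Delta_\rho$ within $\ell_1$ distance $\rho/4$ of $p(s)$. The remaining records are then marks in the sense of Lemma 2. Its hypothesis on $q_n$ follows from Jensen's inequality applied to the increment of $Q$. So the expected number of these records is
$$O\big((MT^{(k-1)/2})^{1/k}\big)=o(T).$$

Thus $\mathbf EN_\sigma\le CT/D+o(T)$, and altogether
$$\Pr[\sigma<\tau]\le C/B+CB^2/D+C\gamma D^2+o(1).$$
Choose $B$, $D$ and $\gamma$, in this order, to make this at most $\varepsilon^2$. Then $\mathbf E[\tau-\sigma]\le\varepsilon^2T$, so (1) and (11) give
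$$R\ge(1-\varepsilon)(1-4\varepsilon)\big(v_j(T)-1-\varepsilon\sqrt{kT}\big)-3\varepsilon\sqrt T.$$
Since $\varepsilon$ was arbitrary, the theorem follows. ∎

**Remark 1.** The proof counts only states that can be reached with all cumulative gains within $2B\sqrt T$ of each other. So the bound $v_1(T)-o(\sqrt T)$ also holds for every time-independent rule that depends only on the differences of the cumulative gains. This includes single-parameter MWA, and following the leader with any fixed regularizer or fixed noise distribution.

### 3.3 Matching machines

**Theorem 4.** *For every $\varepsilon\in(0,\frac1{10})$ and $j\in\{1,2,3\}$, there are machines with $O_{k,\varepsilon}(T^{(k-2+j)/2})$ states whose regret, for large $T$, is at most $\sqrt{T\Theta_k/2}+O_k(\varepsilon\sqrt T)$ if $j=1$, and at most $v_j(T)+O_k(\varepsilon\sqrt T)$ if $j=2,3$.*

*Proof:* Let $\mathsf Nz=(1-\varepsilon)z+\frac\varepsilon k(\sum_iz_i)\mathbf 1$. A concave function on a polytope with range $O(\sqrt T)$ is $O(\sqrt T)$-Lipschitz on any fixed compact subset of the relative interior. So each function $\widetilde U$ below is $\Gamma\sqrt T$-Lipschitz in $\ell_1$, for some $\Gamma=\Gamma(k,\varepsilon)$.

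**The first level.** Let $\psi:\Delta\to[0,\Theta_k]$ be 1-strongly convex, and let $\eta=\sqrt{8\Theta_k/T}$. Put
$$\widetilde U(q)=\frac{\Theta_k-\psi(\mathsf Nq)}{(1-\varepsilon)^2\eta},\qquad W(y)=\max_{q\in\Delta}\{q\cdot y+\widetilde U(q)\}.$$
The machine starts with $y=0$, plays the maximizer $p$, and adds $g$ to $y$. By strong concavity,
$$W(y+g)-W(y)-p\cdot g\le\max_q\Big\{\tfrac12\|q-p\|_1-\tfrac1{2\eta}\|q-p\|_1^2\Big\}\le\frac\eta8.$$

After each round the machine *lifts* $y$: while some $y_i+1<\max_ly_l-5\Gamma\sqrt T$, it adds 1 to $y_i$. This leaves $W$ unchanged. Indeed, no maximizer puts mass on such an expert, since moving that mass to the leader would improve the objective.

It suffices to store $y$ modulo integer multiples of $\mathbf 1$, which takes $O(T^{(k-1)/2})$ states. Each cumulative gain is at most $y_i\le W(y)$. So the regret is at most $W(0)+\eta T/8$, as required.

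**The third level.** Let $U_t(q)$ be the supremum of the payoff over scenarios with $\tau\le t$ in which $I$ has law $q$. Mixing scenarios shows that $U_t$ is concave. Let $(g,q')$ be a finitely supported random pair with $g$ balanced, and let $q=\mathbf Eq'$. Concatenating scenarios gives
$$U_t(q)\ge\mathbf E\,U_{t-1}(q')+\mathbf E[(q'-q)\cdot g].$$
Applying this to $(g,\mathsf Nq')$ shows that $\widetilde U_t=U_t\circ\mathsf N/(1-\varepsilon)$ satisfies the same inequality.

Define $W_t$ from $\widetilde U_t$ as before. By the minimax theorem,
$$\min_p\max_g\{W_{t-1}(y+g)-p\cdot g\}=\sup_{(g,q')}\Big\{\mathbf E\big[q'\cdot(y+g)+\widetilde U_{t-1}(q')\big]-\max_i\mathbf Eg_i\Big\},$$
where the supremum is over finitely supported random pairs. We may assume that $g$ is balanced, because randomly raising coordinates of $g$ until all means equal the largest one does not decrease the expression. The right side is then at most $W_t(y)$.

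The machine stores the number $t$ of remaining rounds and the lifted $y$, and plays the minimizing $p$. It has $O(T^{(k+1)/2})$ states and regret at most $W_T(0)\le v_3(T)/(1-\varepsilon)$.

**The second level.** Let $P=\{(q,m):q\in\Delta,\ 0\le m\le q\}$. Let $U(q,m)$ be the supremum of the payoff over type 2 scenarios in which $I$ has law $q$ and $\mathbf E[\tau;\,I=i]\le Tm_i$ for all $i$. Again $U$ is concave.

Let $(g,q',m')$ be finitely supported, with $(q',m')\in P$ and $g$ balanced. Put $q=\mathbf Eq'$ and $m=\mathbf Em'+q/T$. If $m\le q$, then concatenation produces a type 2 scenario, so
$$U(q,m)\ge\mathbf E\,U(q',m')+\mathbf E[(q'-q)\cdot g].\tag{12}$$

The map $A(q,m)=\big(\mathsf Nq,\ \mathsf N((1-2\varepsilon)m+\varepsilon q)\big)$ sends $P$ into its relative interior. We claim that
$$\widetilde U=\frac{U\circ A}{(1-\varepsilon)(1-2\varepsilon)}$$
also satisfies (12). Let $z=\mathbf EA(q',m')$ and $z^+=z+(0,\mathsf Nq/T)$, which lies in $P$ when $T\ge1/\varepsilon$. Then $A(q,m)=2\varepsilon z+(1-2\varepsilon)z^+$. Bound $U(z)$ by Jensen's inequality and $U(z^+)$ by (12). The claim follows by concavity.

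For a vector of rates $\lambda\in[0,\Gamma/\sqrt T]^k$, define
$$W(y,\lambda)=\max_{(q,m)\in P}\{q\cdot y+T\lambda\cdot(q-m)+\widetilde U(q,m)\}.$$
This function is nondecreasing in $y$ and $\lambda$, and $W(y,\lambda)\ge y_i+T\lambda_i$ for each $i$. Lifting leaves it unchanged, because moving $(q_i,m_i)$ to the leader costs at most $5\Gamma\sqrt Tq_i$ in the last two terms.

We next show that for each $(y,\lambda)$ there are $p\in\Delta$ and $\lambda'$, with $\lambda\le\lambda'\le(\Gamma/\sqrt T)\mathbf 1$, such that
$$W(y+g-\lambda',\lambda')-p\cdot g\le W(y,\lambda)\quad\text{for all }g.\tag{13}$$
Apply the minimax theorem and balance $g$ as before. With $q$ and $m$ defined as above, it suffices to bound
$$q\cdot y+\mathbf E[(q'-q)\cdot g]+\mathbf E\,\widetilde U(q',m')+\min_{\lambda'}T\lambda'\cdot(q-m).$$
If $m_i>q_i$, scale down $m_i'$ until $m_i=q_i$. This raises the last term by $\Gamma\sqrt T$ times the excess, and lowers the third term by at most as much. So we may assume $m\le q$. The minimum is then attained at $\lambda'=\lambda$, and (12) bounds the expression by $W(y,\lambda)$. This proves (13).

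Let $K=\lceil\sqrt T/\varepsilon\rceil$. The machine starts at $y=\lambda=0$, and in each round it does the following.

1. It finds $p$ and $\lambda'$ as in (13), and plays $p$.
2. It replaces $\lambda$ by $\lambda'$, rounded down to multiples of $1/K$, and then replaces $y$ by $y+g-\lambda$.
3. If $\lambda$ has changed, it rounds $y$ up to an integer vector.
4. It lifts $y$.

The vector $\lambda$ is nondecreasing and has $O(1)$ possible values, so it changes $O(1)$ times. The fractional part of $y$ is determined by $\lambda$ and by the number of rounds since the last change, modulo $K$. Hence storing $\lambda$, and $y$ modulo integer multiples of $\mathbf 1$, takes $O(KT^{(k-1)/2})=O(T^{k/2})$ states.

In each round $W$ grows by at most $p\cdot g+1/K$, plus 1 if $\lambda$ changes. At the end, the cumulative gain of expert $i$ is at most $y_i+T\lambda_i\le W(y,\lambda)$. So the regret is at most
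$$W(0,0)+T/K+O(1)\le\frac{v_2(T)}{(1-\varepsilon)(1-2\varepsilon)}+\varepsilon\sqrt T+O(1).\qquad∎$$

Theorems 3 and 4, together with Claim 1, complete the proof of Theorem 1.

## A Random horizon

We use two published results.

- **Mertens and Zamir [16].** Let $m_n(p)$ be the supremum of $\mathbf E\sum_{t<n}|X_{t+1}-X_t|$ over $[0,1]$-valued martingales with mean $p$. Then $m_n(p)/\sqrt n\to\varphi(p)$, the standard normal density at its $p$-quantile. The convergence is uniform in $p$, because the functions are concave and the limit is continuous.
- **Drenska and Kohn [8].** For fixed $k$, the minimax regret divided by $\sqrt T$ converges. By Theorem 1, $v_3(T)=(c+o(1))\sqrt T$ for some $c>0$.

### A.1 Theorem 2 for many experts

We prove part 3.

**The bound on $v_3$.** A uniformly random coordinate of $Q_n$ is a martingale with mean $1/k$. Hence $v_3(T)\le\frac k2m_T(1/k)$. The normal tail estimates give $(k\varphi(1/k))^2=2\ln k-\ln\ln k+O(1)$, and the bound follows.

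**The walk for $v_2$.** Let $w=\sqrt{(\ln k+2)/(2T)}$. Start at $Q=\mathbf 1/k$ and repeat the following until $Q$ is a vertex.

1. If some coordinate has $0<Q_i<1/(2k)$, make a free step. Replace $Q_i$ by $0$ or $2Q_i$ with equal probabilities, and rescale the other coordinates proportionally.
2. Otherwise, split the support into parts $A$ and $A'$ of masses $(1+z)/2$ and $(1-z)/2$, with $z\ge0$ minimal. Make a paid step that moves mass $w$ from one part to the other, proportionally within each part.

By minimality, $Q_i\ge z$ for all $i\in A$. So a paid step changes each $Q_i$ by at least $2wQ_i/(1+Q_i)$ in absolute value. At a paid step all positive coordinates lie in $[\frac1{2k},1-\frac1{2k}]$, so the Taylor expansions below hold uniformly up to factors $1+O(w)$.

**The scenario has type 2.** The function
$$\phi(x)=x\ln(1/x)+x(1-x)+x(1-x^2)/6$$
is nonnegative and has $\phi''(x)=-(1+x)^2/x$. A paid step lowers $\phi(Q_i)$ in expectation by at least $(1-O(w))2w^2Q_i$, and a free step does not raise it in expectation. Before a paid step,
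$$\phi(Q_i)\le Q_i\big(\ln(2k)+\tfrac76\big)\le Q_i(\ln k+1.9).$$
This gives (2) for large $T$, and shows that the walk ends.

**The payoff.** Let $\zeta(0)=\zeta'(0)=0$ and $\zeta''(x)=2x/(1-x)$, so that $\zeta(1)=1$. Let $\Psi(Q)$ be the entropy of $Q$ plus $\sum_i\zeta(Q_i)$. It starts at $\ln k$ or more and ends at 1.

To leading order, a paid step lowers the expected entropy by $2w^2/(1-z^2)$. Since $x\zeta''(x)$ is increasing, it raises the expectation of $\sum_i\zeta(Q_i)$ by at least
$$\frac{2w^2}{(1+z)^2}\sum_{i\in A}Q_i^2\zeta''(Q_i)\ge\frac{w^2z\zeta''(z)}{1+z}=\frac{2w^2z^2}{1-z^2}.$$
So it lowers $\Psi$ in expectation by at most $(1+O(w))2w^2$.

A free step lowers the expected entropy by at most the $\chi^2$ divergence $Q_i/(1-Q_i)\le1/(2k-1)$, and does not lower the expectation of $\sum_i\zeta(Q_i)$. Each free step removes an expert with probability $\frac12$, so their expected number is $2(k-1)$. Together they lower $\Psi$ by at most 1 in expectation.

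Hence $(1+O(w))2w^2\mathbf E\tau\ge\ln k-2$, and for large $T$ the payoff is
$$w\mathbf E\tau\ge(1-o(1))\sqrt{\frac T2}\cdot\frac{\ln k-2}{\sqrt{\ln k+2}}\ge\sqrt{\frac T2(\ln k-6)}.\qquad∎$$

### A.2 Separating the last two levels for every $k$

We prove part 4 by adding an occasional overtime to a nearly optimal type 3 scenario. In this subsection, $C$ and $c_1$ depend only on $k$.

**Duels.** Take two points of $\Delta$ that differ by moving mass $z$ between experts $i$ and $l$, and start at their midpoint. For $n$ rounds play $e_i$ or $\mathbf 1-e_i$ by a fair coin. Then move to the point that favors $i$ if $e_i$ had the majority, and to the other point if it had the minority. Break ties at random. This *duel* has payoff $\frac z2\mathbf E|S_n|\ge z\sqrt n/3$, where $S_n$ is a simple random walk.

**Early rounds.** Suppose $\min_iq_i<1/(2k)$. Run a duel of $\lceil\theta T\rceil$ rounds between $q$ and the point obtained by swapping its smallest and largest coordinates. With $U_T$ as in Section 3.3, this gives
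$$v_3(T+\lceil\theta T\rceil)\ge U_T(q)+\sqrt{\theta T}/(6k).$$
The left side is at most $v_3(T)+(c\theta/2+o(1))\sqrt T$. Taking $\theta$ small shows that $U_T(q)\le v_3(T)-c_1\sqrt T$ for some $c_1>0$.

Now fix a scenario with $\tau=T$ and payoff at least $v_3(T)-1$, and let $1\le n_0\le T$. Split its payoff at the first time that a coordinate of $Q_n$ is below $1/(2k)$, or at $n_0$ if that comes first. By (1) and the previous bound,
$$\Pr\big[\min_iQ_{n,i}<1/(2k)\text{ for some }n\le n_0\big]\le C\sqrt{n_0/T}.\tag{14}$$

**Late rounds.** Fix $\beta,\delta\in(0,\frac15)$ and let $n_1=\lfloor(1-\delta)T\rfloor$. Let $y$ be the second largest coordinate of $Q_{n_1}$, and put $\alpha=2\mathbf Ey$. Let $\Pi$ be the payoff of the rounds after $n_1$. For large $T$,
$$\Pi\ge v_3(T)-1-v_3(n_1)\ge c\delta\sqrt T/3.$$

On the other hand, $\Pi$ is at most the total expected variation of the $k-1$ coordinates that do not lead at time $n_1$. Indexed by their rank at that time, each has mean at most $\alpha/2$. Since $\varphi(p)\le Cp^{0.9}$, we get $\Pi\le(C\alpha^{0.9}+o(1))\sqrt{\delta T}$. Together these bounds give, for large $T$,
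$$\sqrt\delta\le C\alpha^{0.9},\qquad\Pi\le C\alpha^{0.9}\sqrt{\delta T}\le C\delta^{1/6}\alpha^{3/2}\sqrt T.\tag{15}$$

**Overtime.** Let $n_0=\lceil\beta\alpha T\rceil$, and discard the rounds after $n_1$. At time $n_1$, make a free step. On an event $A$ of conditional probability $2y$, it moves the posterior to the uniform distribution on the top two experts. On $A$, play a duel of $n_0$ rounds between these two experts, with $z=1$. Otherwise stop. Draw $I$ from the final posterior, so that $Q_n$ is unchanged for $n\le n_1$. Since $\Pr[A]=\alpha$, the overtime has payoff at least $\frac13\sqrt\beta\,\alpha^{3/2}\sqrt T$.

**Paying for the overtime.** Let
$$Y=\max_{n\le n_0}\ \max_{i:\,Q_{n,i}>0}\Pr[A\mid\mathcal F_n,I=i].$$
Each term is at most $\min\{1,\Pr[A\mid\mathcal F_n]/Q_{n,i}\}$. So (14) and Doob's $L^2$ inequality give $\mathbf EY\le C\sqrt\alpha$.

At time $n_0$, choose $\lceil n_0Y\rceil$ of the rounds $n_0+1,\dots,n_1$ uniformly at random. Turn them into free steps, so that their information is revealed but no round is played. By (1), this costs at most $C\beta\alpha^{3/2}\sqrt T+O(1)$ in payoff.

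The new length is $\tau'=n_1-\lceil n_0Y\rceil+n_01_A$. For $n\ge n_0$ we have $\tau'-n\le T$ surely. For $n<n_0$, the definition of $Y$ gives $\mathbf E[Y\mid\mathcal F_n,I]\ge\Pr[A\mid\mathcal F_n,I]$, so $\mathbf E[\tau'\mid\mathcal F_n,I]\le T$. The new scenario therefore has type 2, and
$$v_2(T)-v_3(T)\ge\Big(\tfrac13\sqrt\beta-C\beta-C\delta^{1/6}\Big)\alpha^{3/2}\sqrt T-O(1).$$
Choose $\beta$ and then $\delta$ so that the bracket is positive. By (15), $\alpha$ is bounded below independently of $T$. This proves part 4. ∎
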